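# Fractional Powers of the Logarithm in the Rate of the Gradient Projection Method with Critical Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality whose operator is bounded and strongly pseudomonotone with modulus $1/2$. Kha and Khanh proved that the gradient projection method with stepsizes $1/k$ has squared error $O(\ln k/k)$. We study how much of the logarithm is needed in $\mathbb R^d$ under these assumptions. A planar example needs all of it, whereas each strongly monotone operator with modulus $1/2$ gives $o(\ln k/k)$. Our main result concerns sums of a convex subgradient and a Lipschitz continuous, strongly monotone operator with modulus $1/2$. For this class, the infimum of the exponents $\beta$ for which $O((\ln k)^\beta/k)$ always holds is $1-\Theta(d^{-2})$. The lower bound uses subgradients of strongly convex functions and holds at all large $k$. Already in $\mathbb R^3$, every exponent in $(0,1/3)$ occurs.

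## 1. Introduction

The gradient projection method (GPM) solves a variational inequality (VI) with one operator evaluation and one projection per step. Kha and Khanh [8] showed that, for strongly pseudomonotone operators and diminishing stepsizes, boundedness can replace Lipschitz continuity. After normalizing the modulus to $1/2$, they obtained for the stepsizes $1/k$ the estimate
$$\|x_k-x^*\|^2=O\Big(\frac{\ln k}{k}\Big).$$

A logarithm also appears in bounds for the objective value at the last iterate of the subgradient method. It is necessary when the dimension grows with the number of steps [6]. For the deterministic method with the best constant stepsize, it disappears in every fixed dimension [2]. One may therefore ask whether the logarithm in [8] also disappears in fixed dimension.

We show that it does not, even for strongly convex minimization in $\mathbb R^3$. The amount that remains depends on the kind of monotonicity and on the dimension. For bounded operators with modulus $1/2$ and solvable VIs, we prove the following.

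1. A strongly pseudomonotone operator in the plane attains the estimate of [8].
2. No strongly monotone operator in finite dimension attains it.
3. For composite operators (Definition 2.1), which include subgradients of strongly convex functions, let $\beta_d$ be the infimum of the exponents that can replace the first power of $\ln k$ in $\mathbb R^d$. Then
$$\frac1{2(d+1)^2+2}\le 1-\beta_d\le\min\Big\{\frac2d,\ \frac8{(d-2)^2+7}\Big\},\qquad d\ge3.\tag{1}$$

Section 2 collects definitions and quoted results. Section 3 gives the planar example. The upper bounds are proved in Section 4 and the lower bound in Section 5. Section 6 compares them with related works, and Section 7 lists open questions.

## 2. Preliminaries

Let $K\subset\mathbb R^d$ be non-empty, closed and convex, and let $F:K\to\mathbb R^d$. A solution of $\mathrm{VI}(K,F)$ is a point $x^*\in K$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in K$.

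The projection $\Pr_K$ satisfies $\langle y-\Pr_K(y),x-\Pr_K(y)\rangle\le0$ for $x\in K$. It is the gradient of the $C^1$ function $\frac12\|y\|^2-\frac12\operatorname{dist}(y,K)^2$.

**Definition 2.1.** All moduli in this paper equal $1/2$. The operator $F$ is called

(a) *strongly pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge\frac12\|x-y\|^2$ for $x,y\in K$;

(b) *strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\frac12\|x-y\|^2$ for $x,y\in K$;

(c) *composite with constant $L$* if $F=A+G$, where $A$ is strongly monotone and $L$-Lipschitz, and some convex $\phi:K\to\mathbb R$ satisfies $\phi(y)\ge\phi(x)+\langle G(x),y-x\rangle$ for $x,y\in K$.

We have (c) $\Rightarrow$ (b) $\Rightarrow$ (a). The choice $A(x)=x/2$ in (c) gives strongly convex minimization.

**Standing assumptions.** The operator $F$ satisfies (a), $\|F\|\le M$ on $K$ for some $M>0$, and $\mathrm{VI}(K,F)$ has a solution $x^*$. The iterates are
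$$x_1\in K,\qquad x_{k+1}=\Pr\nolimits_K\big(x_k-\tfrac1kF(x_k)\big).\tag{2}$$

**Theorem 2.2** (see [8, Theorems 4.5 and 5.1]). *For all $k\ge1$,*
$$\|x_{k+1}-x^*\|^2\le\Big(1-\frac1k\Big)\|x_k-x^*\|^2+\frac{M^2}{k^2},\qquad\text{hence}\qquad\|x_{k+1}-x^*\|^2\le\frac{M^2}k\sum_{j=1}^k\frac1j.\tag{3}$$

A convex body is a compact convex set with non-empty interior. Ellipsoids and symmetric bodies are centered at $0$.

**Theorem 2.3** (John; see [1]). *For every convex body $D\subset\mathbb R^d$ there are a point $c$ and an ellipsoid $E$ with $c+E\subset D\subset c+dE$. In particular, $c+\frac1{2d}(D-D)\subset D$. If $D$ is symmetric, one can arrange $E\subset D\subset\sqrt d\,E$.*

**Theorem 2.4** (Perron; see [10, Chapter II]). *For every $m\ge1$ there are $\omega\in\mathbb R^m$ and $c>0$ such that $\operatorname{dist}(n\omega,\mathbb Z^m)\ge cn^{-1/m}$ for all integers $n\ge1$.*

We write $a\asymp b$ when $a/b$ lies between two positive constants.

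## 3. An extremal example for strongly pseudomonotone VIs

In the following example, both inequalities in (3) are equalities for every $k$.

**Example 3.1.** Put $c_\psi=(\sin\psi,\cos\psi)$, and let $K$ be the closed unit disc with center $c_0$. Write $x\in K\setminus\{0\}$ as $rc_\psi$, where $r>0$ and $|\psi|\le\arccos(r/2)$. Define
$$h(x)=\arccos(r/2)-|\psi|,\qquad F(x)=\begin{cases}x-c_{-h(x)}&\text{if }\psi\ge0,\\ x-c_{h(x)}&\text{if }\psi<0,\end{cases}$$
and set $h(0)=\pi/2$, $F(0)=0$. Then $x^*=0$. For $x\ne0$, we have $\|F(x)\|=1$ and $\langle F(x),x\rangle=\frac12\|x\|^2$.

Every $y\in K$ satisfies $\|y-c_\psi\|\le1$ whenever $|\psi|\le h(y)$. Thus, if $x\neq0$ and $h(y)\ge h(x)$, then $\|y-x+F(x)\|\le1$, that is,
$$\langle F(x),x-y\rangle\ge\tfrac12\|x-y\|^2.\tag{4}$$
Suppose that $x\ne y$ and $\langle F(y),x-y\rangle\ge0$. The inequality $h(x)>h(y)$ would contradict (4) with $x$ and $y$ exchanged. Hence $h(y)\ge h(x)$, which forces $x\ne0$, and (4) holds. So $F$ is strongly pseudomonotone.

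Let $x^+=x-\lambda F(x)$, where $0<\lambda\le\min\{1,r\}$. Then
$$\|x^+\|^2=(1-\lambda)r^2+\lambda^2,$$
$$2\langle x^+,c_0\rangle=2(1-\lambda)\langle x,c_0\rangle+2\lambda\cos h(x)\ge(1-\lambda)r^2+\lambda r.$$
Therefore $x^+\in K$ and $\|x^+\|\ge\lambda$. Starting from $x_1=c_0$, induction shows that the projection in (2) is never active and
$$\|x_{k+1}\|^2=\frac1k\sum_{j=1}^k\frac1j.$$

## 4. Rate of convergence for strongly monotone VIs

In this section $F$ is strongly monotone. Replacing it by $F(x^*+M\,\cdot)/M$, we assume $x^*=0$ and $M=1$. Then $\|x\|\le2$ on $K$, because $\frac12\|x\|^2\le\langle F(x),x\rangle$.

Write $F=A+G$, where $A$ is strongly monotone and $L$-Lipschitz, $A(0)=0$, and $G$ is monotone. In general we take $A(x)=x/2$. In the composite case we use the given decomposition and move $A(0)$ into $G$. Constants $C$ depend only on $d$ and $L$ and may change between occurrences.

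For $k\ge2$, put
$$y_k=x_{k-1}-\frac{F(x_{k-1})}{k-1},\qquad g_k=G(x_k)+k(y_k-x_k).$$
Then
$$\|y_k-x_k\|\le\frac1{k-1},\qquad \|g_k\|\le b:=3+2L,\qquad y_{k+1}=y_k-\frac{A(x_k)+g_k}k.$$
The vector $y_k-x_k$ is normal to $K$ at $x_k$, and $G(0)=F(0)$. Consequently,
$$\langle g_j-g_k,x_j-x_k\rangle\ge0,\qquad\langle g_k,x_k\rangle\ge0.\tag{5}$$

Let $y(t)$, $t\geq 2$, be the piecewise linear interpolation of $\{y_k\}$. On $[k,k+1)$, put $x(t)=x_k$ and $g(t)=g_k$. Define
$$u=ty,\qquad\theta=t(x-y),\qquad Z=t\|y\|^2.$$
We have $\|\theta\|\le3$, and (3) gives $\|x\|+\|y\|\le C\sqrt{\ln t/t}$. For integers $s\ge1$, let
$$I_s=[2^s,2^{s+1}],\qquad\Delta_s=Z(2^{s+1})-Z(2^s).$$
We integrate against $d\mu=dt/\lfloor t\rfloor$, for which $\frac12\le\mu(I_s)\le1$.

**Lemma 4.1.**

(a) *For all $s\geq1$,*
$$\Delta_s\le-2\int_{I_s}\langle g,u\rangle\,d\mu+C\sqrt s\,2^{-s/2}.$$

(b) *We have $\Delta_s\le C$. If $S\ge1$ and $2^S\le k<2^{S+1}$, then $k\|x_k\|^2\le C+\sum_{s<S}\Delta_s$.*

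(c) *If $V\in C^1(\mathbb R^d)$ and $\|\nabla V\|\le\rho$, then*
$$\Big|\int_{I_s}\langle g,\nabla V(u)\rangle\,d\mu\Big|\le C\rho\sqrt s\,2^{-s/2}.$$

**Proof.** Since $\langle A(x),x\rangle\ge\frac12\|x\|^2$ and $\|x-y\|\le3/t$, for non-integer $t$ we have
$$\dot Z=\|y\|^2-\frac{2t}{\lfloor t\rfloor}\langle A(x),y\rangle-\frac{2\langle g,u\rangle}{\lfloor t\rfloor}\le\frac{C\sqrt{\ln t}}{t^{3/2}}-\frac{2\langle g,u\rangle}{\lfloor t\rfloor}.$$
This proves (a). By (5), $\langle g,u\rangle\ge-3b$, so $\dot Z\le C/t$. Together with $\|x_k\|\le\|y_k\|$, this proves (b).

For (c), assume $V(0)=0$, so that $|V(u)|/t\le\rho\|y\|$. It remains to integrate over $I_s$ the identity
$$\frac d{dt}\frac{V(u)}t=\frac{\langle\nabla V(u),y\rangle}t-\frac{V(u)}{t^2}-\frac{\langle\nabla V(u),A(x)+g\rangle}{\lfloor t\rfloor}.\qquad\square$$

To make $\Delta_s$ small, we will bound $\langle g,u\rangle$ from below, up to a small error, by $\langle g,\nabla V(u)\rangle$ for a suitable $V$.

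### 4.1. The general case

**Theorem 4.2.** *Under the standing assumptions, if $F$ is strongly monotone, then $\|x_k-x^*\|^2=o(\ln k/k)$.*

**Proof.** Let $D$ be the convex hull of the compact set of cluster points of $\{g_k\}$. Since $x_k\to0$, (5) gives $\langle g-c,x\rangle\ge0$ for $c\in D$. Hence
$$\langle g,u\rangle\ge\langle c,u\rangle-3\|g-c\|,\qquad c\in D.\tag{6}$$

Let $\nu_s$ be the distribution of $g$ under the normalized measure $\mu$ on $I_s$. Every weak cluster point of $\{\nu_s\}$ is supported on $D$. It has mean zero, by Lemma 4.1(c) with linear $V$. Thus $0\in D$, and every such measure is supported on the face $D_0$ of $D$ whose relative interior contains $0$. It follows that
$$\int_{I_s}\operatorname{dist}(g,D_0)\,d\mu\to0.\tag{7}$$

Let $T$ be the orthogonal projection onto $\operatorname{span}D_0$. Choose $r>0$ such that $D_0$ contains the closed ball of radius $r$ about $0$ in that subspace, and put $R=6b/r$.

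If $\|Tu\|\ge R$, then (6) with $c=rTu/\|Tu\|$ gives $\langle g,u\rangle\ge0$. If $\|Tu\|\le2R$, then (6) with $c=\Pr_{D_0}(g)$ gives
$$\langle g,u\rangle\ge\langle g,Tu\rangle-(2R+3)\operatorname{dist}(g,D_0).$$
Take a continuous $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,R]$ and to $0$ on $[2R,\infty)$. The two estimates imply that, at all times,
$$\langle g,u\rangle\ge\langle g,\chi(\|Tu\|)Tu\rangle-(2R+3)\operatorname{dist}(g,D_0).$$
The field $\chi(\|Tu\|)Tu$ is a bounded continuous gradient. Lemma 4.1(a),(c) and (7) give $\limsup\Delta_s\le0$, and Lemma 4.1(b) finishes the proof. $\square$

### 4.2. The composite case

We need two geometric lemmas. The first separates the directions in which a chain of bodies hardly grows from those in which it grows geometrically. The projection must be orthogonal, since it will serve as a gradient.

**Lemma 4.3.** *Let $n\ge d$, and let $B_0\subset B_1\subset\dots\subset B_{n^{d+1}}$ be symmetric convex bodies in $\mathbb R^d$. There are indices $i_0<\dots<i_n$ and an orthogonal projection $T$ such that*
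$$TB_{i_n}\subset CB_{i_0},\qquad B_{i_j}\cap\ker T\subset\tfrac12B_{i_{j+d}}\quad(0\le j\le n-d),$$
*where $C$ depends only on $d$.*

**Proof.** Suppose we have an index interval $[a,a']$ of length $n^{d+1-r}$ and an orthogonal projection $T$ of rank $r$ with $TB_{a'}\subset C_rB_a$. Initially $r=0$ and $T=0$. Divide the interval into $n$ equal parts with endpoints $i_0<\dots<i_n$. If $r=d$, we are done.

Otherwise put $W=\ker T$ and choose ellipsoids in $W$ with $E_j\subset B_{i_j}\cap W\subset\sqrt d\,E_j$. Let $a_{j,1}\le\dots\le a_{j,d-r}$ be the semiaxes of $E_j$, with orthonormal directions $e_{j,l}$. Put $\Gamma=2d^{2d}$.

*Case 1: $a_{j+1,l}\le\Gamma a_{j,l}$ for some $j,l$.* By counting dimensions, there is a unit vector
$$e\in\operatorname{span}\{e_{j,l'}:l'\ge l\}\cap\operatorname{span}\{e_{j+1,l'}:l'\le l\}.$$
Then $a_{j,l}e\in B_{i_j}$, and $|\langle e,\cdot\rangle|\le\sqrt d\,\Gamma a_{j,l}$ on $B_{i_{j+1}}\cap W$. Since $(I-T)B_{i_{j+1}}\subset(1+C_r)(B_{i_{j+1}}\cap W)$, we obtain
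$$(T+ee^{\top})B_{i_{j+1}}\subset\big(C_r+(1+C_r)\sqrt d\,\Gamma\big)B_{i_j}.$$
We continue with the interval $[i_j,i_{j+1}]$ and the projection $T+ee^\top$. This case occurs at most $d$ times.

*Case 2: $a_{j+1,l}>\Gamma a_{j,l}$ for all $j,l$.* Express the identity of $W$ as a matrix from the basis $\{a_{j,l}e_{j,l}\}$ to the basis $\{a_{j+1,l'}e_{j+1,l'}\}$. Its entries are
$$\frac{a_{j,l}}{a_{j+1,l'}}\langle e_{j,l},e_{j+1,l'}\rangle.$$
Their absolute values are at most $\sqrt d$, because $E_j\subset\sqrt d\,E_{j+1}$. They are at most $1/\Gamma$ when $l'\ge l$.

An entry of a product of $d$ consecutive matrices is a sum of at most $d^{d-1}$ products. Each has a factor with $l'\ge l$, since an index cannot decrease $d$ times in succession. The matrix product therefore has norm at most $d^{(3d-1)/2}/\Gamma$. Hence
$$B_{i_j}\cap W\subset d^{3d/2}\Gamma^{-1}E_{j+d}\subset\tfrac12B_{i_{j+d}}.\qquad\square$$

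**Lemma 4.4.** *There are $C,\delta_0>0$, depending only on $d$ and $b$, with the following property. Let $0<\delta\le\delta_0$ and*
$$N\ge C\delta^{-2(d+1)^2}\ln^{d+1}(1/\delta).$$
*Let $\varphi_0\ge\dots\ge\varphi_N\ge0$ be convex, coercive, $(b+1)$-Lipschitz functions on $\mathbb R^d$ that vanish at $0$. Then there are $i<j$ and $V\in C^1(\mathbb R^d)$ such that, for all $u\in\mathbb R^d$ and $\|\theta\|\le3$,*
$$\varphi_i(\nabla V(u))\le\frac1\delta,\qquad\varphi_i(\nabla V(u)+\theta)\le(1+C\delta)\varphi_j(u+\theta)+C\delta.\tag{8}$$

**Proof.** Put $R=1/\delta$, $\eta=\delta^2$ and $b'=3(b+1)$. We may assume $R\ge2b'+2$. Let $D_i=\{\varphi_i\le R\}$ and $B_i=D_i-D_i$.

Apply Lemma 4.3 with $n=hn'$, where $h=d\lceil\log_2(1/\eta)\rceil$ and $n'\asymp\eta^{-d-1}$ is chosen below. The bound on $N$ permits this. Keeping every $h$-th selected index and relabeling, we have
$$TB_{n'}\subset CB_0,\qquad(I-T)B_i\subset C\eta B_{i+1}\quad(0\le i<n').\tag{9}$$

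Consider the increasing convex bodies
$$\Omega_i=\{(Tv,r):\varphi_i(v)\le r\le R\}\subset\operatorname{range}T\times\mathbb R.$$
The body $\Omega_0$ contains the cone with apex $0$ and base $TD_0\times\{R\}$, and $TD_0$ contains a translate of $TB_0/(2d)$. Also $\Omega_{n'}\subset (CTB_0)\times[0,R]$. Thus $\operatorname{vol}\Omega_{n'}\le C\operatorname{vol}\Omega_0$. If $n'\eta^{d+1}$ exceeds a sufficiently large constant, some $i$ satisfies
$$\operatorname{vol}(\Omega_{i+1}\setminus\Omega_{i-1})<\eta^{d+1}\operatorname{vol}\Omega_{i-1}.$$
Fix this $i$ and put $j=i+1$.

Suppose that $v=u+\theta\in D_j$. The subset $(1-\eta)(Tv,\varphi_j(v))+\eta\Omega_{i-1}$ of $\Omega_j$ has too much volume to avoid $\Omega_{i-1}$. Hence there are $v',v''\in D_{i-1}$ with
$$Tv'=(1-\eta)Tv+\eta Tv'',\qquad\varphi_{i-1}(v')\le\varphi_j(v)+\eta R.$$
Since $\theta\in D_{i-1}$, (9) gives a constant $C_1$ such that
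$$Tu+\theta-v'=\eta T(v-v'')+(I-T)(\theta-v')\in C_1\eta B_i.$$

Choose $c$ with $c+B_i/(2d)\subset D_i$, and define
$$\epsilon=2dC_1\eta,\qquad a(u)=\frac{Tu+\epsilon c}{1+\epsilon}.$$
Then $a(u)+\frac{\theta}{1+\epsilon}=\frac{v'+\epsilon z}{1+\epsilon}$ for some $z\in D_i$. Convexity and Lipschitz continuity yield
$$\varphi_i(a(u)+\theta)\le\varphi_j(u+\theta)+C\delta\qquad\text{whenever }u+\theta\in D_j.\tag{10}$$

It remains to truncate $a$. The set $Q=D_i\cap a(\mathbb R^d)$ is compact and convex, and it contains $a(0)$. Because $T$ is orthogonal,
$$\Pr\nolimits_Q(a(u))=\Pr\nolimits_Q\Big(\frac{u+\epsilon c}{1+\epsilon}\Big).$$
This field is the gradient of a $C^1$ function $V$, and it satisfies the first inequality in (8).

If $\varphi_j(u+\theta)\le R-b'-1$, then (10) gives $a(u)\in D_i$ for small $\delta$. In that case $\nabla V(u)=a(u)$ and (8) follows. Otherwise $\varphi_j(u+\theta)\ge R/2$, and
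$$\varphi_i(\nabla V(u)+\theta)\le R+b'\le\varphi_j(u+\theta)+2b'+1\le(1+C\delta)\varphi_j(u+\theta).\qquad\square$$

**Theorem 4.5.** *Under the standing assumptions, let $F$ be composite with constant $L$, and put $p=2(d+1)^2+2$. Then*
$$\|x_k-x^*\|^2\le C(d,L)\,M^2\,\frac{(\ln k)^{1-1/p}}k,\qquad k\ge2.$$

**Proof.** Normalize $\phi(0)=0$. Then $\phi(z)\ge\langle F(0),z\rangle\ge0$ on $K$. Define on $\mathbb R^d$
$$f(z)=\max\Big\{0,\ \sup_{k\ge2}\big[\phi(x_k)+\langle g_k,z-x_k\rangle\big]\Big\}.$$
This function is convex and $b$-Lipschitz, and $f\le\phi$ on $K$. Hence $f(0)=0$ and $g_k\in\partial f(x_k)$. The functions $f_t=tf(\cdot/t)$ are non-increasing in $t>0$, and $g(t)\in\partial f_t(u(t)+\theta(t))$.

For a large integer $S$, put $\delta=S^{-1/p}$ and $\ell=\lceil\log_2(S\delta^{-4})\rceil$. Let $N$ be the least integer allowed in Lemma 4.4. Call $s\in[\ell,S]$ *bad* if $\Delta_s>C_2\delta$, where $C_2$ is fixed below. We claim that there are at most $2\ell(N+1)$ bad integers.

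If not, choose bad integers $s_0<\dots<s_N$ with gaps at least $2\ell$. Apply Lemma 4.4 to
$$\varphi_i=f_{\tau_i}+\tau_i^{-1/2}\|\cdot\|,\qquad\tau_i=2^{s_i-\ell}.$$
Let $i<j$ and $V$ be as in that lemma, and put $s=s_i$. For $t\in I_s$ we have $\tau_i\le t\le 2^{s+\ell}\le\tau_j$ and $\|u+\theta\|\le C\sqrt S\,2^{s/2}$. Therefore
$$f_t\le\varphi_i,\qquad\varphi_j(u+\theta)\le f_t(u+\theta)+C\delta^2.$$
The subgradient inequality and (8) give
$$\langle g,u-\nabla V(u)\rangle\ge f_t(u+\theta)-f_t(\nabla V(u)+\theta)\ge-C\delta f_t(u+\theta)-C\delta.$$
Also $f_t(u+\theta)\le\langle g,u\rangle+3b$. Thus
$$(1+C\delta)\langle g,u\rangle\ge\langle g,\nabla V(u)\rangle-C\delta.$$
The first inequality in (8) implies $\|\nabla V\|\le\delta^{-1}2^{(s-\ell)/2}$. Lemma 4.1(a),(c) now gives $\Delta_s\le C\delta$, with $C$ independent of $C_2$. Taking $C_2>C$ proves the claim.

Since every $\Delta_s$ is at most $C$, we conclude that
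$$\sum_{s<S}\Delta_s\le C\delta S+C\delta^{-(p-2)}\ln^{d+2}(1/\delta)\le CS^{1-1/p}.$$
Lemma 4.1(b) proves the theorem for large $k$, and (3) covers the remaining $k$. $\square$

## 5. Lower bound for strongly convex minimization

The notation of Section 4 is not used here.

**Theorem 5.1.** *Let $m,q\ge1$ be integers and $0<\beta<\frac{mq}{mq+2}$. Let $d=m+q+2$; if $q=1$, one may also take $d=m+2$. There are a Lipschitz convex function $f$ on $\mathbb R^d$, a selection $G(x)\in\partial f(x)$, a closed ball $K$ and a point $x_1\in K$ with the following property. The operator $F(x)=x/2+G(x)$ satisfies the standing assumptions with $x^*=0$, and the iterates (2) satisfy*
$$\|x_k\|^2\asymp\frac{(\ln k)^\beta}k\qquad\text{for all sufficiently large }k.$$

The construction resembles a counter with $q$ digits. A block $u\in\mathbb R^{m+1}$ alternately leaves the origin and returns, and its direction selects a piece of $f$. The piece of level $i$ pushes a coordinate $w_i$ upward. Its slope has to change with time, and each change uses a new direction. Directions can be reused once the slope of level $i-1$ has decreased. The supply of directions thus multiplies across the levels, which produces the product $mq$.

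**Proof.** We first treat $d=m+q+2$. Constants $c,C>0$ may depend on the parameters of Step 1, but not on $s$, $t$, $k$, or the numbers $\varepsilon$ and $s_0$ introduced below.

*Step 1: Parameters.* For $0\le i\le q$ and integers $s\ge1$, put
$$\kappa_i=\frac{2+im}{2+qm},\qquad j_i(s)=\lfloor s^{\kappa_i}\rfloor.$$
Choose $\kappa_0<\alpha_0<\dots<\alpha_q=1-\beta$, and let $\nu=\alpha_0/\kappa_0-1$. Define
$$b_0(s)=j_0(s)^{-\nu},\qquad b_i(s)=2^{-j_i(s)}\quad(1\le i<q).$$
Changing $j_0(s)$ by one changes $b_0(s)$ by an amount $\asymp s^{-\alpha_0}$. For $0\le i<q$, let $e_i(s)$ be the largest integer $e$ with $j_i(e)=j_i(s)$, and put $a_i(s)=2^{-e_i(s)}/e_i(s)$.

Take $\omega$ from Theorem 2.4. For $1\le i\le q$, put $n_i(s)=j_{i-1}(s)+j_i(s)$. Let $p_{i,s}\in\mathbb R^{m+1}$ be the unit vector in the direction
$$\big(1,\ \{n_i(s)\omega\}+2i(1,\dots,1)\big),$$
where braces denote coordinatewise fractional parts. These vectors have positive coordinates. Normalization is bi-Lipschitz on bounded subsets of $\{1\}\times\mathbb R^m$, so
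$$\begin{aligned}\|p_{i,s}-p_{i',t}\|&\ge c&&\text{if }i\ne i',\\ \|p_{i,s}-p_{i,t}\|&\ge c\,|n_i(s)-n_i(t)|^{-1/m}&&\text{if }n_i(s)\ne n_i(t).\end{aligned}\tag{11}$$

*Step 2: The function.* Write $x=(u,v,w)\in\mathbb R^{m+1}\times\mathbb R\times\mathbb R^q$, and abbreviate $w_0=\|u\|$. Let $u^-$ be the coordinatewise negative part of $u$. Define
$$\begin{aligned}P_{i,s}(x)&=b_{i-1}(s)w_{i-1}-b_i(s)w_i-a_{i-1}(s)\qquad(1\le i<q),\\ P_{q,s}(x)&=b_{q-1}(s)w_{q-1}+\langle\xi_s,(v,w)\rangle-a_{q-1}(s),\\ f_{i,s}(x)&=\langle p_{i,s},u\rangle-\varepsilon v+P_{i,s}(x),\\ f(x)&=\max\Big\{2\|u^-\|+\varepsilon v,\ \sup_{1\le i\le q,\ s\ge s_0}f_{i,s}(x)\Big\}.\end{aligned}$$
A small $\varepsilon\in(0,1)$ and vectors $\xi_s\to0$ are chosen in Step 3. The integer $s_0$ is chosen last and is sufficiently large.

The function $f$ is convex and Lipschitz, and $f(0)=0$. For fixed $x$ we have $P_{i,s}(x)\to0$ as $s\to\infty$, so $f(x)\ge-\|u^-\|-\varepsilon v$. Adding $f(x)\ge2\|u^-\|+\varepsilon v$ gives $f\ge0$. Hence $0\in\partial f(0)$.

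*Step 3: The trajectory.* Put $k_s=q2^{s+1}$, and call $[k_s,k_{s+1})$ *stage $s$*. It consists of $2^s$ rounds of $2q$ indices. An index $k\equiv2i-1\pmod{2q}$ is a *probe of level $i$*. We define $x_k$ and $g_k$ so that
$$x_{k+1}=\Big(1-\frac1{2k}\Big)x_k-\frac{g_k}k.\tag{12}$$

At a probe of level $i$ in stage $s$, set
$$u_k=r_kp_{i,s},\qquad r_k=\frac{\rho}{k-1/2},\qquad g_k=\nabla f_{i,s}(x_k),$$
where $\rho=1+b_0(s)$ if $i=1$ and $\rho=1$ otherwise. This gradient does not depend on $(v_k,w_k)$, and its $u$-part is $\rho p_{i,s}$. At even $k$, set
$$u_k=0,\qquad g_k=(-ku_{k+1},\varepsilon,0).$$
Since $\|ku_{k+1}\|\le2$, this is a subgradient of $2\|u^-\|+\varepsilon v$ at $x_k$. The $u$-part of (12) holds in both cases.

For the other coordinates, put
$$\pi_k=\prod_{n<k}\Big(1-\frac1{2n}\Big)\asymp k^{-1/2},\qquad\sigma_k=\frac1{k\pi_{k+1}},\qquad z_k=\frac{(v_k,w_k)}{\pi_k}.$$
Then (12) says that $z_k-z_{k+1}$ is $\sigma_k$ times the $(v,w)$-part of $g_k$. Prescribe
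$$z_{k_s}=\zeta_s:=\Big(2^{-s/2},\ \Big(\frac{s^{-\alpha_i}2^{-s/2}}{b_i(s)}\Big)_{1\le i<q},\ s^{\beta/2}\Big).$$
Exactly one vector $\xi_s$ makes the recursion lead from $\zeta_s$ to $\zeta_{s+1}$. Indeed, its total coefficient is the sum of $\sigma_k$ over the probes of level $q$ in stage $s$, which is $\asymp2^{s/2}$.

Apart from $\xi_s$, the nonzero $v$-components of the $g_k$ alternate between $\varepsilon$ and $-\varepsilon$. The nonzero $w_i$-components alternate between $-b_i(s)$ and $b_i(s)$ for $1\le i<q$, and there are none for $i=q$. The sequence $\sigma_k$ decreases. Within stage $s$, the weighted partial sums of these components are therefore $O(\varepsilon2^{-s/2})$, $O(b_i(s)2^{-s/2})$ and $0$, respectively.

Up to errors of these sizes, $z_k$ lies on the segment $[\zeta_s,\zeta_{s+1}]$. Corresponding coordinates of its endpoints are comparable, and $b_i(s)^2=o(s^{-\alpha_i})$ for $1\le i<q$. For small $\varepsilon$ and large $s$, every point of stage $s$ thus satisfies
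$$v\asymp2^{-s},\qquad b_i(s)w_i\asymp s^{-\alpha_i}2^{-s}\quad(1\le i<q),\qquad w_q\asymp s^{\beta/2}2^{-s/2}.\tag{13}$$
Since $r_k\asymp2^{-s}$, we can fix $\varepsilon$ so that also $4\varepsilon v_k\le r_k$ at every probe.

The components of $\xi_s$ satisfy
$$|\xi_{s,v}|\le C2^{-s},\qquad|\xi_{s,i}|\le C2^{-s+j_i(s)}\quad(1\le i<q),\qquad0<-\xi_{s,q}\le Cs^{\beta/2-1}2^{-s/2}.$$
Consequently, at a point of stage $s$,
$$\begin{aligned}2^s|\langle\xi_t,(v,w)\rangle|&\le Cs^{-\alpha_q}&&(t\ge s),\\ 2^s\langle\xi_t,(v,w)\rangle&\le C2^{-t/2}\,2^{j_{q-1}(s)-j_{q-1}(t)}&&(s_0\le t<s).\end{aligned}\tag{14}$$
For the second line, we dropped the negative term $\xi_{t,q}w_q$ and used $2j_{q-1}(t)\le t/2+C$.

*Step 4: Comparison of the pieces.* Fix a point $x=x_k$ of stage $s\ge s_0$. For a level $i$ and $t\ge s_0$, put
$$D_{i,t}=2^s\big(P_{i,t}(x)-b_{i-1}(s)w_{i-1}\big),\qquad n=j_{i-1}(t)-j_{i-1}(s).$$
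If $|n|\le1$, then $|t^{\kappa_{i-1}}-s^{\kappa_{i-1}}|\le2$, and so
$$|t-s|\le Cs^{1-\kappa_{i-1}}.\tag{15}$$
For large $s_0$, the following estimates hold:

(i) $|D_{i,s}|\le Cs^{-\alpha_i}$;

(ii) $D_{i,t}\le Cs^{-\alpha_{i-1}}$ if $n\ge-1$;

(iii) $D_{i,t}\le-cs^{-\alpha_{i-1}}$ if $n\ge1$ and $k$ is a probe;

(iv) $D_{i,t}\le-1$ if $n\le-2$.

Estimate (i) follows from (13), (14) and $a_{i-1}(s)\le2^{-s}/s$.

For (ii) and (iii), consider the first term of $D_{i,t}$, namely $2^s(b_{i-1}(t)-b_{i-1}(s))w_{i-1}$. When $i\ge2$, it obeys the stated bounds by (13). When $i=1$, it obeys them by the increment estimate for $b_0$, since $w_0=0$ at even indices and $w_0\asymp2^{-s}$ at probes. The second term is negative for $i<q$, and is at most $Cs^{-\alpha_q}$ for $i=q$ by (14) and (15). The last term is negative.

For (iv), the first two terms sum to at most $C2^{|n|}$. Write $e=e_{i-1}(t)<s$ and $\kappa=\kappa_{i-1}<1$. Then
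$$\tfrac12|n|\le|n|-1\le s^\kappa-e^\kappa\le s^{\kappa-1}(s-e).$$
Thus $2^sa_{i-1}(t)\ge s^{-1}2^{|n|s^{1-\kappa}/2}$. For large $s$, this exceeds $C2^{|n|}+1$ for all $n\le-2$.

Since $2^sb_{i-1}(s)w_{i-1}\to0$, estimates (i), (ii) and (iv) imply, uniformly over stage $s$,
$$P_{i,s}(x)=o(2^{-s}),\qquad\sup_{i,t}P_{i,t}(x)\le o(2^{-s}).\tag{16}$$

*Step 5: The prescribed pieces are active.* At even $k$, (13) and (16) give
$$\sup_{i,t}f_{i,t}(x_k)\le-\varepsilon v_k+o(2^{-s})<\varepsilon v_k.$$
The first piece of $f$ is active, so $g_k\in\partial f(x_k)$.

At a probe of level $i$, we have $u_k^-=0$ and
$$f_{i,s}(x_k)=r_k-\varepsilon v_k+o(2^{-s})>\varepsilon v_k.$$
Moreover,
$$f_{i,s}(x_k)-f_{i',t}(x_k)=\frac{r_k}2\|p_{i,s}-p_{i',t}\|^2+P_{i,s}(x_k)-P_{i',t}(x_k).\tag{17}$$
For $i'\ne i$, this is positive by (11) and (16). For $i'=i$ and $n\notin\{-1,0\}$, it is positive by (i), (iii) and (iv), because $\alpha_{i-1}<\alpha_i$.

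It remains to consider $i'=i$ and $n\in\{-1,0\}$. If $n_i(t)=n_i(s)$, then the non-decreasing functions $j_{i-1}$ and $j_i$ each take the same value at $s$ and $t$. The two pieces then coincide (for $i=q$, note that $j_q(s)=s$). Otherwise (15) gives
$$|n_i(t)-n_i(s)|\le Cs^{\kappa_i-\kappa_{i-1}}=Cs^{m\kappa_0/2}.$$
By (11), (i) and (ii), the difference (17) is at least
$$2^{-s}\big(cs^{-\kappa_0}-Cs^{-\alpha_{i-1}}\big)>0.$$
Therefore $g_k\in\partial f(x_k)$ for all $k\ge k_{s_0}$.

*Step 6: The initial point and the operator.* For $k=k_{s_0}-1,\dots,1$, let $x_k$ minimize the coercive function $h_k-f$, where
$$h_k(x)=\frac{2k-1}4\|x\|^2-k\langle x_{k+1},x\rangle.$$
Then $f(x)-f(x_k)\le h_k(x)-h_k(x_k)$ for all $x$. Hence $g_k:=\nabla h_k(x_k)$ is the only subgradient of $f$ at $x_k$, and (12) holds.

For $k\ge k_{s_0}$, one step multiplies the positive coordinate $w_q$ by at most
$$\Big(1-\frac1{2k}\Big)\Big(1+\frac C{sk}\Big)<1.$$
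These iterates are therefore distinct and nonzero, while the subgradient at each earlier iterate is unique. So there is a selection $G$ of $\partial f$ with $G(0)=0$ and $G(x_k)=g_k$ for all $k$.

Let $K$ be a closed ball about $0$ containing the sequence. Then $F$ is bounded on $K$, and (12) coincides with (2). Finally, (13) gives $\|x_k\|^2\asymp s^\beta2^{-s}$ in stage $s$, as required.

If $q=1$, delete the coordinate $v$. It was needed only to prove $f\ge0$ and to treat even $k$ in Step 5. Now $f\ge2\|u^-\|\ge0$, and at even $k$ we have $f_{1,t}(x_k)=\xi_{t,1}w_1-a_0(t)<0$. The rest of the proof is unchanged. $\square$

**Corollary 5.2.** *Let $\beta_d$ be the infimum of all $\beta\ge0$ such that $\|x_k-x^*\|^2=O((\ln k)^\beta/k)$ for every composite problem in $\mathbb R^d$ satisfying the standing assumptions and every initial point. Then (1) holds for $d\ge3$. In particular, $1-\beta_d\asymp d^{-2}$ and $\beta_3\ge1/3$.*

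**Proof.** Theorem 4.5 gives the left inequality. Theorem 5.1 with $q=1$ and $m=d-2$ gives $1-\beta_d\le2/d$. For $d\ge4$, choose $m+q=d-2$ with $|m-q|\le1$. Then $4mq\ge(d-2)^2-1$, which gives the remaining bound. That bound is trivial for $d=3$. $\square$

## 6. Comparison with related works

The table compares our estimates for $k\|x_k-x^*\|^2$ with the bound $O(\ln k)$ of [8], under the standing assumptions.

| Operator on $\mathbb R^d$ | Upper bound | Attained by a fixed problem |
|---|---|---|
| Strongly pseudomonotone, $d\ge2$ | $O(\ln k)$ [8] | $\ln k$ |
| Strongly monotone, $d\ge3$ | $o(\ln k)$ for each problem | $(\ln k)^{1-O(d^{-2})}$ |
| Composite, $d\ge3$ | $O\big((\ln k)^{1-1/(2(d+1)^2+2)}\big)$ | $(\ln k)^{1-O(d^{-2})}$ |

1. *The stepsizes.* For modulus $1/2$, the choice $1/k$ is critical. With stepsizes $c/k$ and $c>1$, the recursion of [8, Theorem 4.5] and Chung's lemma [5] give squared error $O(1/k)$. Our results concern the critical iteration of [8, Theorem 5.1]. They are not lower bounds for all methods.

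2. *The dimension.* Koren and Segal [9] asked whether the logarithm in last-iterate objective bounds persists in constant dimension. Beretta, Cesari, Colomboni and Paudice [2] showed that, for convex Lipschitz functions, the best constant stepsize gives objective error of order $\sqrt{\min\{d,\ln k\}/k}$. With bounded noise, they found the order $\sqrt{\ln k/(k\ln\ln k)}$ in each fixed dimension $d\ge2$ [3]. For the distance studied here, a power of the logarithm survives in fixed dimension without noise, and the dimension enters its exponent.

3. *The techniques.* A quadratic plus a maximum of simple convex pieces is a standard form of hard instance; see [6, 7]. The additional ingredient in Theorem 5.1 is the reuse of directions on several levels. Lemma 4.1(c) is a rescaled, quantitative relative of the closed-measure property used by Bolte, Pauwels and Ríos-Zertuche [4] to study oscillations of subgradient sequences.

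## 7. Concluding remarks

For bounded operators with modulus $1/2$ and stepsizes $1/k$, the estimate of Kha and Khanh is exact in the strongly pseudomonotone class, already in the plane. In the composite class on $\mathbb R^d$, the exponent of the logarithm can be lowered by an amount of order $d^{-2}$, and this order is best possible. The following questions remain.

1. Does a power saving hold for all strongly monotone operators on $\mathbb R^d$? For that class we have proved only Theorem 4.2 and the lower bound of Theorem 5.1.
2. What is the exact value of $\beta_d$? In particular, are $\beta_2=0$ and $\beta_3=1/3$?
3. Our examples are discontinuous, as the rate theorem of [8] permits. Are the exponents the same for continuous operators?

## References

1. K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, 1–58.
2. G. Beretta, T. Cesari, R. Colomboni, A. Paudice, A minimax analysis of the last iterate of the subgradient method in finite dimension, arXiv:2607.15980.
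3. G. Beretta, T. Cesari, R. Colomboni, A. Paudice, Sharp last-iterate bounds for the stochastic subgradient method, arXiv:2611.27922.
4. J. Bolte, E. Pauwels, R. Ríos-Zertuche, Long term dynamics of the subgradient method for Lipschitz path differentiable functions, arXiv:2006.00098.
5. K. L. Chung, On a stochastic approximation method, *Ann. Math. Statist.* 25 (1954), 463–483.
6. N. J. A. Harvey, C. Liaw, Y. Plan, S. Randhawa, Tight analyses for non-smooth stochastic gradient descent, *Conference on Learning Theory*, 2019.
7. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
8. P. T. Kha, P. D. Khanh, Variational inequalities governed by strongly pseudomonotone operators, arXiv:1807.11292.
9. T. Koren, S. Segal, Open problem: Tight convergence of SGD in constant dimension, *Conference on Learning Theory*, 2020.
10. W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics 785, Springer, 1980.
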